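# A Second Chance for Shrinking Maxima: Online Packing with Recalls

Claude

*Autonomous unpublished manuscript*

**Abstract** In an online packing integer program the items are known in advance, knapsack constraints arrive one at a time, and a removed item is lost for good. Fraigniaud et al. (Algorithmica 74:1205–1223, 2016) obtained the competitive ratio $O(C_{\max}\sqrt{\rho})$, where $C_{\max}$ bounds the column sums and $\rho$ bounds the ratio of a row sum to its capacity. The square root cannot be avoided. We show that it becomes a double logarithm if each item may be recalled just once, with the solution required to be competitive after every arrival. Given $C_{\max}$ and $\rho$, a randomized polynomial-time algorithm achieves the ratio $O(C_{\max}\log\log\rho)$ against an oblivious adversary. We also determine the tradeoff. For every fixed column sparsity $k\ge3$, the optimal randomized ratio with $r\ge1$ recalls per item is $\Theta(1+\log\log\rho/\log(r+1))$. If no item takes more than a third of any capacity and $\log\rho\ge k^4$, the optimal ratio with one recall is $\Theta(k\log\log\rho/\log k)$, with absolute constants.

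**Keywords** Competitive analysis · Randomized algorithm · Packing integer programs · Online set packing · Recourse

## 1 Introduction

This paper asks how much of the difficulty of Online Packing Integer Programs (OPIP) [10, 14] is due to removals being final. An instance is a program

$$
\max\ \sum_{j=1}^n b_jx_j\qquad\text{s.t.}\qquad \sum_{j=1}^n a_{ij}x_j\le c_i\quad\forall i,\qquad x\in\{0,1\}^n, \tag{PIP}
$$

with benefits $b_j>0$, positive integer capacities $c_i$, and integer sizes $0\le a_{ij}\le c_i$. As in [14], several copies of an item are treated as separate items. The benefits are known at the start, and constraint $t$ is revealed at time $t$. The algorithm then selects a set $X_t$ that satisfies the first $t$ constraints. Initially $X_0=[n]$. The case of a binary matrix with unit capacities is Online Set Packing.

OPIP requires $X_t\subseteq X_{t-1}$. We say that item $j$ is *recalled* at time $t$ if $j\in X_t\setminus X_{t-1}$, and we allow each item at most $r$ recalls. Thus $r=0$ is the original problem.

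The algorithm is not told when the input ends. Accordingly, it is *$R$-competitive* if $\mathbb E[b(X_t)]\ge \mathrm{OPT}_t/R$ for every fixed input and every $t$, where $\mathrm{OPT}_t$ is the optimum under the first $t$ constraints. We use three parameters of the input:

- the *column sparsity* $k$ bounds the number of nonzero entries in a column;
- $C_{\max}$ bounds the column sums;
- the *load* $\rho$ bounds $\sum_j a_{ij}/c_i$ for every $i$.

**Motivation.** Fraigniaud et al. [14] proposed the study of online problems whose solutions shrink. Their ratio for OPIP grows as $\sqrt\rho$, and this is necessary even for $k=2$ (Observation 1). Offline, the load has no such effect, since an $O(k)$-approximation always exists [4].

Removal is indeed final in the original application, where a router drops packets. Elsewhere it is only disruptive. A service suspended because of a new resource limit can be restored, although no client should be switched on and off repeatedly. Such applications call for a small bound on the number of changes for every item.

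For packing problems whose solutions grow, such bounds are well understood. When the items arrive online, constantly many changes per item give a constant ratio [2, 8], because whatever was spent on early solutions is small compared with the current optimum. For shrinking solutions this argument runs the wrong way. The final optimum may be tiny, and it may consist of exactly those items whose recalls have been spent.

**Contribution and Results.** We prove that one recall per item improves the dependence on the load doubly exponentially, and that no constant number of recalls does better. Our algorithms are randomized, run in polynomial time, and are given the parameters that appear in their ratios. Our lower bounds allow the same knowledge and unlimited computation.

1. With $r\ge1$ recalls, the ratio
$$O\!\left(C_{\max}\Bigl(1+\frac{\log\log\rho}{\log(r+1)}\Bigr)\right)$$
is achievable (Theorem 1). One may replace $C_{\max}$ by $k$ if the matrix is binary or if no item takes more than half of any capacity.
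2. For every fixed $k\ge3$ and all $r\ge 1$, the optimal ratio is $\Theta(1+\log\log\rho/\log(r+1))$ (Corollary 4). Hence a constant ratio is possible exactly when $r=(\log\rho)^{\Omega(1)}$. The lower bound already holds for weighted set packing.
3. Call an instance *wide* if $a_{ij}\le c_i/3$ for all $i,j$. For wide instances with $k\ge3$ and $\log\rho\ge k^4$, the optimal ratio with one recall is $\Theta(k\log\log\rho/\log k)$ (Corollary 5). This is tight in both parameters at once.
4. For binary matrices with unit benefits, one recall gives the ratio $6k$ at any load. The order $k$ is optimal for large loads (Theorem 6).
5. Randomization is essential. A deterministic algorithm with $r$ recalls has ratio $\Omega(\rho^{1/(r+2)})$ when $k\ge r+2$ (Theorem 7).

The algorithm keeps a deterministic list of fractional commitments, called the ledger. The ledger need not be feasible, but its value is always a constant fraction of the optimum or more. It is replenished only $O(k\log^2\rho)$ times. We split it by age into $O(\log\log\rho)$ windows and round one window, chosen at random. A fixed window can only lose entries, so conflicts inside it can only disappear. This is why one admission per item suffices.

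The lower bound shows that arriving constraints can imitate pushes and pops on a stack, whose top element the algorithm must hold. A game of $P$ moves needs load $2^{\mathrm{poly}(P)}$ and forces a ratio of $\Omega(\log P)$ for constant $r$.

**Related Work.** Emek et al. [10] introduced online set packing. They gave an $O(k\sqrt\rho)$-competitive algorithm and a nearly matching lower bound. The bound $2C_{\max}\sqrt\rho$ for integer matrices is from [14]. Variants with redundancy and with interval constraints appear in [17] and [15]. Removals are final in all these papers, and we know of no earlier bounds for OPIP with recalls.

A bound on the changes to each variable was proposed by Avitabile, Mathieu and Parkinson [2], and was studied further for matching in [1]. Boyar et al. [8] defined the Late Accept/Reject model, in which an item may be accepted at any time but cannot return once it is subsequently rejected. Our algorithms for $r=1$ never use the initial solution $X_0$, so they also obey that rule. A different line of work bounds the total number of changes [7, 13], which does not limit the changes to an individual item.

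In decremental matching, a fractional solution can be maintained with polylogarithmically many rebuilds [6, 9], and $\Omega(\log^2n)$ rebuilds are necessary [9]. Charging each item for each rebuild would therefore suggest a polylogarithmic ratio, which our bounds improve exponentially.

Several of our tools come from earlier work. The doubling of masses follows the congestion balancing of [6]. Exponential prices go back to [3], and the form we use resembles that of [11]. Keeping an infeasible list and preferring its later entries is the local-ratio approach, as in [18]. The windows are those of the logarithmic method [5]. The rounding is sampling with alteration, as in [4], and the upper bound in Theorem 6 uses the sampled-greedy idea of [12]. Finally, offline $k$-set packing is NP-hard to approximate within $o(k/\log k)$ [16], so a polynomial-time algorithm must be expected to lose a factor close to $k$ however many recalls it has.

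**Paper Organization.** Section 2 fixes notation. Section 3 contains the algorithms and Sect. 4 the matching lower bounds. Section 5 treats unweighted binary instances and deterministic algorithms.

## 2 Preliminaries

Logarithms are to base 2, and we assume $\rho\ge4$. Item $j$ *belongs to* constraint $i$ if $a_{ij}>0$. Let $\alpha_{ij}=a_{ij}/c_i$. Let $K_t$ be the set of points of $[0,1]^n$ that satisfy the first $t$ constraints, and let $\mathrm{LP}_t=\max_{x\in K_t}b\cdot x$. The sets $K_t$ decrease with $t$, and all contain the point $(1/\rho,\dots,1/\rho)$. Hence

$$
b([n])/\rho\le \mathrm{LP}_t\le b([n]). \tag{1}
$$

Define $\gamma_{ij}=c_i/(c_i-a_{ij}+1)$ if $a_{ij}>0$, and $\gamma_{ij}=0$ otherwise. Let $\kappa\ge1$ be a known upper bound on $\max_j\sum_i\gamma_{ij}$. For $1\le a\le c$ we have $a(c-a+1)-c=(a-1)(c-a)\ge0$. Therefore $1\le\gamma_{ij}\le a_{ij}$ whenever $a_{ij}>0$. It follows that every item belongs to at most $\kappa$ constraints, and that one may always take $\kappa=C_{\max}$. One may take $\kappa=k$ for binary matrices, and $\kappa=2k$ if all $\alpha_{ij}\le1/2$.

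For comparison, here is a simple form of the square-root barrier of [10].

**Observation 1** *Without recalls, every randomized algorithm has ratio at least $\lfloor\sqrt\rho\rfloor/2$, even for set packing with unit benefits and $k=2$.*

*Proof* Let $d=\lfloor\sqrt\rho\rfloor$. Take $d$ groups of $d$ items, and allow one item from each group. Then draw a random representative of each group, and allow only one of all the other items. The optimum is at least $d$. In expectation the algorithm keeps at most one representative, and it keeps at most one other item. □

## 3 Packing with Recalls

Fix an integer $q\ge2$, to be chosen later. Let $h=\lceil\log(32\rho)\rceil$, and let $H$ be the least integer with $q^H\ge4h(h+1)$. Then

$$
H=O\!\left(1+\frac{\log\log\rho}{\log q}\right). \tag{2}
$$

### 3.1 The Ledger

The *ledger* is a list of entries in order of creation. An entry $e$ has an item $j(e)$, a *mass* $\mu_e\in(0,1]$, and an integer *date*. We write $b_e$, $a_{ie}$, $\alpha_{ie}$ and $\gamma_{ie}$ for the data of $j(e)$. We write $f\succ e$ if $f$ follows $e$ in the current ledger. Let $x_j$ be the total mass of the current entries of item $j$, and let $V=\sum_e\mu_eb_e$.

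The *price* of a constraint $i$ that has arrived is the following function of the current ledger:

$$
y_i=\frac1\kappa\sum_e\mu_eb_e\gamma_{ie}\prod_{f\succ e}(1+\mu_f\alpha_{if}).
$$

Deleting an entry cannot raise a price, and appending one cannot lower it. Item $j$ is *affordable* if $\sum_i\alpha_{ij}y_i\le b_j$. Here and below, sums over $i$ range over the constraints that have arrived.

**Procedure LEDGER.** The ledger starts empty, and a counter $N$ starts at 0. When constraint $t$ arrives:

1. Delete all entries whose item belongs to constraint $t$.
2. While $V<\mathrm{LP}_t/32$, do the following.
   - (a) *Round.* For $j=1,\dots,n$ in turn, if $x_j<1$ and $j$ is currently affordable, *serve* $j$ by appending an entry of mass $\max\{x_j,2^{-h}\}$ and date $N$.
   - (b) Increase $N$ by one. If $N=q^H$, *flush*: delete all entries and set $N=0$.

The procedure is deterministic. Flushes, together with the arrivals of constraints to which $j$ belongs, cut the execution into *lives* of item $j$. In one life, $x_j$ runs through an initial part of the sequence $0,2^{-h},2^{1-h},\dots,1$. So in each life the item is served at most $h+1$ times and receives total mass at most 1.

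**Analysis.** Define the *depth* of $e$ in constraint $i$ as $\delta_i(e)=\sum_{f\succ e}\mu_f\alpha_{if}$. The first lemma shows that little of the value lies at large depth.

**Lemma 2** *After Step 1 and throughout Step 2, we have $\sum_iy_i\le2V$. Consequently,*

$$
\sum_e\mu_eb_e\sum_i\gamma_{ie}2^{\delta_i(e)}\le2\kappa V. \tag{3}
$$

*Proof* Rebuild the current ledger from the empty list by appending its entries in order. Let $y'$ denote the prices just before an entry $f$ is appended in this process.

Since $f$ has not been deleted, every arrived constraint to which $j(f)$ belongs was already present when $f$ was created. The entries that now precede $f$ form a sublist of the ledger at that moment, when $j(f)$ was affordable. Hence $\sum_i\alpha_{if}y'_i\le b_f$.

Appending $f$ changes $y'_i$ to $(1+\mu_f\alpha_{if})y'_i+\mu_fb_f\gamma_{if}/\kappa$. The sum of the prices thus grows by at most $2\mu_fb_f$. Summing over $f$ gives the first claim. Inequality (3) follows because $1+z\ge2^z$ for $z\in[0,1]$. □

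**Lemma 3** *If every item belongs to at most $k$ constraints, the procedure makes at most $k+1$ flushes and $O(kh^2)$ rounds in total. The entries ever created for one item have total mass at most $2k+2$.*

*Proof* Consider a round at time $t$. Let $V$ and $V'$ be the values of the ledger at its start and end. By (1),

$$
V'\le2V+2^{-h}b([n])<3\,\mathrm{LP}_t/32 .
$$

Fix $x^*\in K_t$, and give item $j$ the weight $b_jx^*_j$. The items that have $x_j=1$ at the start of the round have total weight at most $V$. Any other item that is not served is unaffordable at its turn, and therefore also at the prices $y$ at the end of the round. These items have total weight at most

$$
\sum_jx_j^*\sum_i\alpha_{ij}y_i\le\sum_iy_i\le2V'.
$$

So the unserved items have total weight at most $V+2V'<\mathrm{LP}_t/4$.

Now take any finite prefix of the execution, with $T$ rounds and $F$ flushes. Group its rounds by the value of $\lfloor\log(b([n])/\mathrm{LP}_t)\rfloor$. Each group is consecutive, and by (1) there are at most $h$ groups.

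Fix a group, and let $F'$ be the number of flushes that its rounds trigger. Let $x^*$ be an LP optimum at the time of its last round. For every round of the group, say at time $t$, we have $x^*\in K_t$ and $b\cdot x^*>\mathrm{LP}_t/2$. Hence each of these rounds serves at least half of the total weight. No item is served more than $(h+1)(k+1+F')$ times in the group, so the group has at most $2(h+1)(k+1+F')$ rounds. Summing over the groups gives

$$
4h(h+1)F\le q^HF\le T\le2(h+1)\bigl(h(k+1)+F\bigr).
$$

Thus $(2h-1)F\le h(k+1)$. This gives $F\le k+1$ and $T=O(kh^2)$. Each item has at most $1+k+F\le2k+2$ lives, which gives the last claim. □

In particular Step 2 terminates, and then $V\ge\mathrm{LP}_t/32$.

### 3.2 An Online Algorithm

For $0\le\ell\le H$, let $N_\ell=q^\ell\lfloor N/q^\ell\rfloor$. The *window of level $\ell$*, for $0\le\ell<H$, is the set of dates $[N_{\ell+1},N_\ell)$. After Step 2 we have $N<q^H$, so the $H$ windows partition $[0,N)$. This range contains the dates of all current entries.

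*Example 1* Let $q=2$ and $N=13$. The windows of levels $3,2,1,0$ are $[0,8)$, $[8,12)$, $\emptyset$ and $[12,13)$. Date 9 lies in the window of level 2 exactly when $12\le N\le15$, and that window does not change during this period.

**Algorithm WINDOW.** Set $q=r+1$ and $\theta=1/(4\kappa)$. At the start, draw a level $\ell\in\{0,\dots,H-1\}$ and, for each item $j$, a ticket $\tau_j\in[0,1/\theta)$. All these choices are uniform and independent.

Run LEDGER. As the entries of item $j$ are created, assign them consecutive half-open intervals of lengths $\mu_e$, starting from 0. Intervals of deleted entries are not reused. An entry is *chosen* if its interval contains $\tau_j$. By Lemma 3, all intervals lie in $[0,2\kappa+2)\subseteq[0,1/\theta)$. So each entry is chosen with probability $\theta\mu_e$, and each item has at most one chosen entry in the entire execution.

After LEDGER has processed constraint $t$, call a current entry a *candidate* if it is chosen and its date lies in the window of level $\ell$. The set $X_t$ consists of the items of those candidates $e$ that satisfy

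$$
a_{ie}+\sum_{\text{candidates }f\succ e}a_{if}\le c_i\qquad\text{for all }i\le t\text{ with }a_{ie}>0. \tag{4}
$$

**Lemma 4** *The set $X_t$ is feasible, and no item is recalled more than $r$ times.*

*Proof* For a constraint $i$, consider the earliest candidate that satisfies (4) and has $a_{ie}>0$, if there is one. Its inequality bounds the total size of $X_t$ in constraint $i$. This proves feasibility.

Let $e$ be the chosen entry of item $j$, and let $d$ be its date. While $e$ exists there is no flush, so $N$ does not decrease. A level-$\ell$ window that contains $d$ starts at $q^{\ell+1}\lfloor d/q^{\ell+1}\rfloor$, and its length is one of $q^\ell,2q^\ell,\dots,(q-1)q^\ell$. There are at most $q-1=r$ such windows, and each is in force during one interval of time.

When a window is in force, all rounds with dates in it are over. So the set of candidates can only shrink during that interval. Moreover, no constraint to which $j$ belongs arrives while $e$ exists. Once $e$ satisfies (4), it therefore continues to do so until it is deleted or the window changes. Hence the times $t\ge1$ with $j\in X_t$ form at most $r$ intervals. □

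**Theorem 1** *Given $\kappa$, $\rho$ and $r\ge1$, Algorithm WINDOW recalls each item at most $r$ times and satisfies $\mathbb E[b(X_t)]\ge\mathrm{LP}_t/(256\kappa H)$ for all $t$. Its competitive ratio is therefore*

$$
O\!\left(\kappa\Bigl(1+\frac{\log\log\rho}{\log(r+1)}\Bigr)\right).
$$

*Proof* Fix $t\ge1$ and a current entry $e$. It is a candidate with probability $\theta\mu_e/H$. Condition on this event, and let $Y_i$ be the sum of $\alpha_{if}$ over the candidates $f\succ e$. Other entries of the same item are not chosen, and the tickets of other items are unaffected by the conditioning. Hence $\mathbb E[Y_i]\le\theta\delta_i(e)$.

Sizes are integers, so if (4) fails for $i$ then $Y_i\ge(c_i-a_{ie}+1)/c_i=1/\gamma_{ie}$. By Markov's inequality, this has probability at most $\theta\gamma_{ie}\delta_i(e)\le\theta\gamma_{ie}2^{\delta_i(e)}$. A union bound and (3) give

$$
\mathbb E[b(X_t)]\ \ge\ \frac\theta H\sum_e\mu_eb_e\Bigl(1-\theta\sum_i\gamma_{ie}2^{\delta_i(e)}\Bigr)\ \ge\ \frac\theta H(1-2\theta\kappa)V\ =\ \frac{V}{8\kappa H}.
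$$

The theorem follows from $V\ge\mathrm{LP}_t/32$, Lemma 4 and (2). □

The algorithm solves one linear program per arrival and creates $O(nkh)$ entries in all, so it runs in polynomial time. The load never exceeds $n$. If no bound on it is given, one recall therefore still yields the ratio $O(C_{\max}\log\log n)$.

### 3.3 Wide Instances

In a wide instance, it takes at least two other candidates to make a candidate fail (4). A sampling rate of about $1/\sqrt k$ then suffices. We use the slack to increase $q$ without increasing the number of recalls.

**Theorem 2** *For wide instances with given $k\ge2$ and $\rho$, there is a polynomial-time randomized algorithm with one recall per item and competitive ratio $O(k(1+\log\log\rho/\log k))$.*

*Proof* Run LEDGER with $\kappa=2k$ and $q=\lceil\sqrt k\,\rceil$. Set $\theta=1/(10q)$, and draw the level $\ell$ and the tickets $\tau_j\in[0,1/\theta)$ as before.

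Divide the dates into consecutive *blocks* of length $q^\ell$, and the blocks into consecutive *families* of $q$ blocks. After a flush, blocks and families are regarded as new. In each family, independently, *mark* one uniformly random block. An entry is *enrolled* if its block is marked and it still exists at the end of the last round of that block.

Only enrolled entries receive intervals, again consecutively for each item. An enrolled entry is chosen if its interval contains the ticket of its item. Candidates and $X_t$ are defined as before. Feasibility follows as in Lemma 4.

*Recalls.* The level-$\ell$ window consists of the completed blocks of the current family, so it contains at most one marked block. A chosen entry is thus a candidate during a single interval of time, which starts when its block is completed. It ends when the family is completed or the entry is deleted. During this interval the set of candidates only shrinks. Each item has at most one chosen entry, so it is recalled at most once.

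*Benefit.* Fix $t\ge1$ and a current entry $e$. With probability $1/(qH)$, the date of $e$ lies in the level-$\ell$ window and its block is marked. Condition on this event, under which $e$ is enrolled.

The enrolled entries of $j(e)$ in this block existed simultaneously, so their total mass is at most 1. The marks of earlier families are still uniform. By Lemma 3, the enrolled mass of $j(e)$ in those families has expectation at most $(2k+2)/q\le4q$. With probability at least $1/2$ it is at most $8q$, and then the interval of $e$ lies inside $[0,1/\theta)$.

Fix any marks for which this happens. Then $e$ is a candidate with probability $\theta\mu_e$. Condition on this as well. If (4) fails for $i$, then $Y_i>2/3$, and hence

$$
\sum_{f\ne f'}\alpha_{if}\alpha_{if'}\ \ge\ Y_i\,(Y_i-1/3)\ >\ 2/9,
$$

where the sum is over ordered pairs of candidates that follow $e$. Two distinct entries $f,f'$ other than $e$ are both chosen with probability at most $\theta^2\mu_f\mu_{f'}$. So the sum has expectation at most $\theta^2\delta_i(e)^2$.

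We have $z^2\le\frac43\cdot2^z$ for $z\ge0$, and $\gamma_{ie}\ge1$. By Markov's inequality, (4) fails for $i$ with probability at most $6\theta^2\gamma_{ie}2^{\delta_i(e)}$. Using (3) and $12\theta^2\kappa\le1/2$, we obtain

$$
\mathbb E[b(X_t)]\ \ge\ \frac{\theta}{2qH}\,(1-12\theta^2\kappa)\,V\ \ge\ \frac{V}{40q^2H}.
$$

Since $V\ge\mathrm{LP}_t/32$ and $q^2=O(k)$, the claim follows from (2). □

## 4 Matching Lower Bounds

We treat two classes of inputs together: wide instances with unit benefits, and set packing instances with arbitrary benefits. Both lower bounds follow from one lemma.

**Lemma 5** *Let $R,L,r$ be positive integers, and set*

$$
u=\lfloor4Rr/L\rfloor+1,\qquad P=\binom{4R+u}{u}.
$$

*If $\log\rho\ge2LP^3$, then no randomized algorithm with $r$ recalls is $R$-competitive on wide unit-benefit instances with sparsity $2L+1$ and load at most $\rho$. For $L=1$, the same holds for weighted set packing.*

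### 4.1 The Construction

To prove the lemma, suppose that such an algorithm exists. We construct a random input, independent of the algorithm's coins, on which some item must be recalled more than $r$ times.

**Parameters.** Let $W=6R$, $M=PW^{P+1}$ and $D=3LP$. Define

$$
n_L=DW^{P+1},\qquad n_{s-1}=n_s\,M^P\sum_{p=1}^PW^p\quad(1\le s\le L).
$$

We have $P\ge4R+1\ge5$, and so $W\le2P$. It follows that $n_{s-1}/n_s\le(2P)^{P^2+3P+1}$ and $n_L\le(2P)^{L(P+3)}$. Therefore

$$
\log n_0\le L(P+2)^2\log(2P)\le2LP^3\le\log\rho .
$$

The input will have at most $n_0$ items, so its load is at most $\rho$.

We first describe the wide version, which has $n_0$ items of unit benefit. To *bury* a set of items means to present one constraint that allows at most three of them. A buried item appears in no later constraint. There will be at most $D$ burials.

**Stages.** The input has $L$ stages. Stage $s$ starts with a set $G_{s-1}$ of $n_{s-1}$ items that together satisfy all constraints so far. All other items have been buried. Initially $G_0=[n_0]$.

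The *sites* of the stage are the elements of $[M]^P\times[n_s]$. Each site has one *bundle* of each *class* $p\in[P]$, and a bundle of class $p$ consists of $W^p$ items. Distribute $G_{s-1}$ among the bundles uniformly at random. Then present two kinds of constraints.

- *Site constraints.* At each site, the packed fractions of the $P$ bundles sum to at most 1. In integers, an item of class $p$ has size $W^{P-p}$ and the capacity is $W^P$.
- *Line constraints.* For each $p\in[P]$ and each set of $M$ sites that differ only in coordinate $p$, the packed fractions of their $M$ bundles of class $p$ sum to at most 1. Here the sizes are 1 and the capacity is $W^p$.

At first all sites are *live* and all classes are *unopened*. The rest of the stage uses two operations.

- *Open* the lowest unopened class $p$. Draw $z_p\in[M]$ uniformly. Live sites whose $p$th coordinate differs from $z_p$ cease to be live. Bury all their unburied items.
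- *Close* an open class by burying all its unburied items. It is then no longer open.

An item belongs to at most two site or line constraints per stage and to at most one burial. The sparsity is thus at most $2L+1$, and the instance is wide.

In the set packing version there is one stage. A bundle of class $p$ is a single fixed item of benefit $W^p$. Every site constraint, line constraint and burial allows one item. In both versions, a full bundle of class $p$ has benefit $W^p$, and the items of one burial contribute at most $W^P$ to a feasible solution. The argument below applies to both.

**Two Averages.** For a class $p$ that has not been closed, consider its items at live sites. Let $\varphi_p$ be the expected fraction of them that are packed. Let $\eta_p$ be the expected average number of times they have been recalled. Expectations are over both the algorithm's coins and the random choices in the input.

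The sequence of operations will depend only on the numbers $\varphi_p$. It is therefore determined by the description of the algorithm and not by its coin tosses, so the adversary is oblivious. In particular, the number of live sites at each moment is not random.

**Lemma 6** *Until class $p$ is closed, both $\eta_p$ and $\eta_p-\varphi_p$ are non-decreasing.*

*Proof* When a coordinate is drawn, each live site stays live with probability $1/M$, independently of the past. So passing to the new live sites changes neither $\varphi_p$ nor $\eta_p$. When the algorithm responds to a constraint, no recall count decreases, and every item that goes from unpacked to packed gains one recall. □

**Lemma 7** *After every operation, the values $\varphi_p$ of the open classes sum to at most 1, and the highest open class $p$ has $\varphi_p\ge1/(2R)$.*

*Proof* The first claim follows by averaging the site constraints over the live sites.

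Let $z\ge n_L$ be the number of live sites. The items of class $p$ at these sites form a feasible set. Indeed, they lie in $G_{s-1}$, they are unburied, and they fill one bundle per site. Also, since $p$ has been opened, each line in direction $p$ contains at most one live site. So the optimum is at least $W^pz$.

The other items that the algorithm may hold are of three kinds.

- Unburied items of lower classes contribute at most $W^{p-1}z$, by the site constraints.
- For each unopened class, the live sites are a union of $z/M$ lines in its direction. So unburied items of unopened classes contribute at most $PW^Pz/M=z/W$.
- Buried items contribute at most $DW^P\le z/W$.

Each of the three terms is at most $W^pz/(6R)$. The input could end at this point, so $R$-competitiveness gives $\varphi_p+3/(6R)\ge1/R$. □

**The Strategy.** Each open class has a *rank*, which is 0 when the class is opened. Call an open class *light* if $\varphi_p\le1/(4R)$. Repeat the following move until some class has rank $u$.

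1. If no open class is light, open the next class.
2. Otherwise, take a light class $p$ and close all higher open classes. Increase the rank of $p$ by one. Then close all open classes whose rank is smaller than the new rank of $p$.

In the second case, closing the higher classes raises $\varphi_p$ to at least $1/(2R)$, by Lemma 7. By Lemma 6, each increase in the rank of $p$ thus adds at least $1/(4R)$ to $\eta_p$.

**Lemma 8** *Some class reaches rank $u$ within $P$ moves. In particular, the strategy does not run out of classes.*

*Proof* List the ranks of the open classes from the lowest class to the highest. If no class is light, Lemma 7 implies that fewer than $4R$ classes are open. So the list never has more than $4R$ terms.

We claim that the list stays non-increasing and that every move increases it lexicographically, where a proper prefix counts as smaller. A move of the first kind appends a 0. A move of the second kind, applied to a class of rank $v$, keeps the terms greater than $v$ and replaces all remaining terms by the single term $v+1$. The claim holds in both cases.

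There are exactly $P$ non-increasing lists of length at most $4R$ with terms in $\{0,\dots,u-1\}$. Each move starts from a different one. □

*Proof of Lemma 5* When class $p$ reaches rank $u$, let $G_s$ be a uniformly random subset of $n_s$ of its items at live sites. Bury all other unburied items. The set $G_s$ is feasible, as shown in Lemma 7. The stage uses at most $2P+1\le3P$ burials, so there are at most $D$ in total.

Let $\eta(G_s)$ be the expected average number of recalls in $G_s$ at the end of stage $s$, with $\eta(G_0)=0$. Every class starts stage $s$ with $\eta_p\ge\eta(G_{s-1})$. This is trivial for $s=1$, and for $s>1$ it holds because each class is a uniformly random subset of $G_{s-1}$. Passing to the random subset $G_s$ also preserves the expected average. Hence

$$
\eta(G_s)\ge\eta(G_{s-1})+\frac{u}{4R}.
$$

So $\eta(G_L)\ge Lu/(4R)>r$, which is impossible. □

### 4.2 The Optimal Ratios

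**Theorem 3** *Consider randomized algorithms with $r\ge1$ recalls per item, on instances of load at most $\rho$.*

*(i) The competitive ratio is $\Omega(\log\log\rho/\log(r+1))$ for sparsity 3. This holds for weighted set packing, and also for wide instances with unit benefits.*

*(ii) If $k\ge3$ and $\log\rho\ge k^4$, the ratio is $\Omega\bigl(k\log\log\rho/(r\log k)\bigr)$ for wide instances with sparsity $k$ and unit benefits.*

*Proof* Round the ratio up to an integer $R$, which at most doubles it. By Lemma 5, $\log\rho<2LP^3$ for each admissible $L$. We use the estimate $\binom{a+b}{b}\le(3(1+a/b))^b$.

For (i), take $L=1$. Then $u\le8Rr$, so $P=\binom{u+4R}{4R}\le(3+6r)^{4R}$. Therefore $\log\log\rho<1+12R\log(3+6r)$.

For (ii), take $L=\lfloor(k-1)/2\rfloor\ge k/4$. If $4Rr<L$, then $u=1$ and $P=4R+1\le L$. This gives $\log\rho<2L^4<k^4$, contrary to the assumption. Hence $4Rr/L\le u\le8Rr/L$, and

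$$
P\le\bigl(3(1+4R/u)\bigr)^u\le(3k)^{32Rr/k}.
$$

On the other hand, $2L\le k\le(\log\rho)^{1/4}$, so $P>(\log\rho)^{1/4}$. Comparing the two bounds gives $R>k\log\log\rho/(128\,r\log(3k))$. □

**Corollary 4** *Fix $k\ge3$. For all $r\ge1$ and $\rho\ge4$, the optimal randomized competitive ratio with $r$ recalls, on instances of sparsity $k$ and load at most $\rho$, is*

$$
\Theta\!\left(1+\frac{\log\log\rho}{\log(r+1)}\right).
$$

*The constants depend only on $k$.*

*Proof* The lower bound is Theorem 3(i). For the upper bound we must remove the dependence on $\kappa$ from Theorem 1.

Call $j$ *large* in constraint $i$ if $a_{ij}>c_i/2$, and *small* if $0<a_{ij}\le c_i/2$. Replace each arriving constraint by two. One allows a single large item, and the other is the original constraint restricted to the small items. Every feasible set remains feasible. The new instance has load at most $2\rho$ and admits $\kappa=2k$. Run WINDOW on it.

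For each original constraint, toss an independent fair coin that permanently bans either its large or its small items from the output. The filtered output is feasible and has no additional recalls. Each item avoids all bans with probability at least $2^{-k}$. □

Theorems 2 and 3(ii) together give the following.

**Corollary 5** *For $k\ge3$ and $\log\rho\ge k^4$, the optimal randomized competitive ratio with one recall, on wide instances of sparsity $k$ and load at most $\rho$, is $\Theta(k\log\log\rho/\log k)$. The constants are absolute.*

## 5 Unweighted Instances and Deterministic Algorithms

The construction of Sect. 4 uses either unequal sizes or unequal benefits. We now show that one of the two is needed. In this section, a burial allows a single item.

**Theorem 6** *For binary matrices with unit benefits, arbitrary capacities and given sparsity $k$, there is a $6k$-competitive randomized algorithm with one recall per item. If $\rho\ge(4k)^{k+1}$, every randomized algorithm with $r\ge1$ recalls has ratio $\Omega(k/r)$, even for unit capacities.*

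*Proof* The *degree* of an item is the number of arrived constraints to which it belongs. Draw independent uniform tickets $\tau_j\in\{0,\dots,2k-1\}$, and start from the empty set. When a constraint arrives, remove all its items. Then scan the unpacked items in order, and pack each one that fits and whose degree equals its ticket. An item is removed only when its degree increases, so it is packed at most once.

Fix $t\ge1$, and let $v_j$ be the degree of $j$ at time $t$. Call $j$ *fresh* if $\tau_j\ge v_j$. This has probability at least $1/2$. Call $j$ *tested* if it fits at its turn in some scan, up to time $t$, in which its degree is already $v_j$.

Condition on the values $\min\{\tau_j,v_j\}$ for all $j$. For fresh items, the events $\tau_j=v_j$ are independent and have probability at least $1/(2k)$. The execution does not depend on the event for $j$ before $j$ is first tested. A tested item with $\tau_j=v_j$ lies in $X_t$. So the expected number of fresh tested items is at most $2k\,\mathbb E|X_t|$.

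An untested item does not fit in the last scan, so it belongs to a constraint that is tight for $X_t$. The capacities of the tight constraints sum to at most $k|X_t|$. This bounds the number of untested items in a fixed optimal solution. Counting the fresh items of that solution gives $\mathrm{OPT}_t/2\le3k\,\mathbb E|X_t|$.

For the lower bound, round the ratio up to an integer $R$. We may assume $R\le k$. Start with $2Rk(4R)^{k-1}\le\rho$ items, and repeat the following $k-1$ times. Split the unburied items into groups of size $4R$, and allow one item per group. Then draw a random representative of each group, and bury the other items together.

Before the burial, the expected fraction of representatives that are packed is at most $1/(4R)$. After it, this fraction is at least $1/(2R)$, because the representatives form a feasible set of at least $2Rk$ items while the buried items contribute at most $k$. So each repetition adds at least $1/(4R)$ to the expected average number of recalls of the unburied items. Hence $r\ge(k-1)/(4R)$. □

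**Theorem 7** *Every deterministic algorithm with $r$ recalls has ratio $\Omega(\rho^{1/(r+2)})$, even for set packing with unit benefits and sparsity $r+2$.*

*Proof* Round the ratio up to an integer $R$, and suppose that $n=(r+2)R(4R)^{r+1}\le\rho$. For $s=0,\dots,r+1$ we construct a feasible set $G_s$ of $n/(4R)^s$ items, each of which has been removed at least $s$ times. All other items will lie in $s$ burials. Start with $G_0=[n]$.

For $s\le r$, the algorithm holds at least $|G_s|/R-s\ge|G_s|/(2R)$ items of $G_s$. Form $|G_s|/(4R)$ disjoint pairs of these items, and allow one item per pair. Some member of each pair is removed. Put one such member of each pair in $G_{s+1}$, and bury the rest of $G_s$.

No item of $G_{r+1}$ can be packed again. The algorithm thus holds at most $r+1$ items, while the optimum is at least $(r+2)R$. This contradiction shows that $\rho<n\le(8R)^{r+2}$. □

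## 6 Conclusion

For fixed column sparsity $k\ge3$, the optimal randomized ratio of OPIP is $\Omega(\sqrt\rho)$ without recalls and $\Theta(\log\log\rho)$ with one recall per item. It becomes constant only with $(\log\rho)^{\Omega(1)}$ recalls. Shrinking problems thus gain a great deal from a second chance, but unlike growing problems they do not become constant-competitive.

Two questions remain. First, the joint dependence on $k$ and $\rho$ is determined here for wide instances with $\log\rho\ge k^4$. For weighted set packing with one recall and large $\rho$, our bounds are $\Omega(k+\log\log\rho)$ and $O(k\log\log\rho)$. Second, the algorithms of Sect. 3 use a bound on the load to choose the number of levels. We do not know whether the same ratios can be achieved in terms of the actual load when no such bound is given.

## References

1. Angelopoulos, S., Dürr, C., Jin, S.: Online maximum matching with recourse. arXiv:1801.03462 (2018)
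2. Avitabile, T., Mathieu, C., Parkinson, L.H.: Online constrained optimization with recourse. Inf. Process. Lett. **113**(3), 81–86 (2013)
3. Awerbuch, B., Azar, Y., Plotkin, S.A.: Throughput-competitive on-line routing. In: FOCS, pp. 32–40 (1993)
4. Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: On $k$-column sparse packing programs. In: IPCO (2010). arXiv:0908.2256
5. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms **1**(4), 301–358 (1980)
6. Bernstein, A., Probst Gutenberg, M., Saranurak, T.: Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. In: FOCS (2020)
7. Bhattacharya, S., Buchbinder, N., Levin, R., Saranurak, T.: Chasing positive bodies. In: FOCS (2023)
8. Boyar, J., Favrholdt, L.M., Kotrbčík, M., Larsen, K.S.: Relaxing the irrevocability requirement for online graph algorithms. arXiv:1704.08835 (2017)
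9. Chen, J., Sidford, A., Tu, T.-W.: Entropy regularization and faster decremental matching in general graphs. arXiv:2312.09077 (2023)
10. Emek, Y., Halldórsson, M.M., Mansour, Y., Patt-Shamir, B., Radhakrishnan, J., Rawitz, D.: Online set packing. SIAM J. Comput. **41**(4), 728–746 (2012)
11. Feldman, J., Korula, N., Mirrokni, V., Muthukrishnan, S., Pál, M.: Online ad assignment with free disposal. In: WINE (2009)
12. Feldman, M., Harshaw, C., Karbasi, A.: Greed is good: near-optimal submodular maximization via greedy optimization. In: COLT (2017)
13. Feldman, M., Kehne, G., Levin, R., Sarkar, S.: Dynamic contention resolution schemes. arXiv:2609.21993 (2026)
14. Fraigniaud, P., Halldórsson, M.M., Patt-Shamir, B., Rawitz, D., Rosén, A.: Shrinking maxima, decreasing costs: new online packing and covering problems. Algorithmica **74**, 1205–1223 (2016)
15. Halldórsson, M.M., Patt-Shamir, B., Rawitz, D.: Online scheduling with interval conflicts. Theory Comput. Syst. **53**(2), 300–317 (2013)
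16. Hazan, E., Safra, S., Schwartz, O.: On the complexity of approximating $k$-set packing. Comput. Complex. **15**(1), 20–39 (2006)
17. Mansour, Y., Patt-Shamir, B., Rawitz, D.: Competitive router scheduling with structured data. Theor. Comput. Sci. **530**, 12–22 (2014)
18. Paz, A., Schwartzman, G.: A $(2+\varepsilon)$-approximation for maximum weight matching in the semi-streaming model. In: SODA (2017)
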